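# Logarithmic Latency for LLM-Embedded Simulation Optimization under Bounded Switch Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that delegates $m$ decisions to a large language model (LLM) normally waits for $m$ replies in succession, because each prompt depends on earlier actions. Batching replications does not shorten this chain. We ask how many sequential rounds of LLM calls are needed when physical simulation steps are not counted. We assume that, under common random numbers, changing one action changes at most $K$ later replies in expectation, whichever later actions are overridden. For every fixed $K$, we reproduce the sequential trajectory exactly with $O(\log m)$ rounds and $O(m\log m)$ calls in expectation. No contraction or forgetting-time condition is needed, and Picard iteration can take $\Omega(m)$ rounds under the same assumption. The method refreshes each decision at a randomly assigned rate, and its round bound is $2^{O(K)}\log m$. For polynomial batch sizes and polynomially large action sets, we show that every algorithm needs $2^{\Omega(\sqrt K)}\log m$ rounds when $K$ lies between a constant and order $\log^2m$. Under Lipschitz conditions on the policy, the method replaces the factor $m$ in the latency of projected stochastic approximation by a logarithm, without changing the order of the replication count.

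## 1 Introduction

Simulation optimization improves a policy by repeatedly simulating the system that it controls. When the system contains human decisions, an LLM can supply them. It reads a description of the current situation and returns an action, which the physical model then executes.

Jin and Gao (2026) develop gradient estimators for such simulators. Their analysis centers on *action switches*, the events at which two coupled runs choose differently. By making switches rare and conditioning on the first one, they bound the number of replications needed to reach a stationary policy.

The waiting time is a separate obstacle. An LLM can serve many prompts at once, but the prompt at one event is unknown until the previous action is known. A replication with $m$ behavioral events therefore takes $m$ sequential rounds, and every policy update pays this latency again. Variance reduction makes the batches smaller and leaves the latency unchanged.

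A natural remedy is to guess all actions, replay the physical model, and submit all the resulting prompts together. Replacing the guess by the replies and repeating gives Picard iteration. It converges quickly when a wrong action spoils less than one reply on average. Many stable systems violate this condition. Several customers may react to the same spare unit of stock, although only the first of them can take it. Correcting all their actions at once overshoots.

We show that, for logarithmic latency, any constant bound on the downstream effect of an action suffices, provided that it also holds when other actions are overridden. This paper makes four contributions.

- We introduce *multirate refresh*, which assigns each event a random refresh period. If an action changes at most $K$ later replies in expectation under every override pattern, it returns the exact trajectory in $2^{O(K)}\log m$ expected rounds. The dependence on $K$ is polynomial when the expected number of changed replies that are actually executed is bounded by a constant (Theorem 1).
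- We prove lower bounds for all algorithms, using action sets of size polynomial in the horizon and the batch size. The factor $\log m$ is optimal for every sufficiently large fixed $K$. The dependence on $K$ cannot be polynomial in general, and $K=O(\log^2m)$ already permits linear latency (Theorem 2). A gap between $\sqrt K$ and $K$ remains in the exponent.
- We show that neither of the two obvious weaker assumptions suffices. These bound the effect of an action only when all later actions are frozen, or only when none is (Proposition 2).
- Under Lipschitz conditions, we match the replication order of first-switch conditioning with a number of rounds that is logarithmic in the horizon (Corollary 1).

**Related work.** Fixed-point iteration has been used to parallelize autoregressive sampling with fixed noise (Wiggers and Hoogeboom, 2020; Song et al., 2021). The closest work in operations is Farias et al. (2024). They batch expensive policy evaluations by Picard iteration and prove horizon-independent bounds for a class of supply chain problems. Liu and Yin (2022) parallelize single-site dynamics with a bounded influence matrix, with a depth that grows linearly in the number of updates per site. Gonzalez et al. (2025) relate the predictability of a differentiable system to the convergence of parallel Newton methods. Our simulators are discrete black boxes with no prescribed interaction structure.

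Time-parallel simulation divides the horizon into segments and repairs their initial states (Lin and Lazowska, 1991; Andradóttir and Ott, 1995). Its latency depends on how many events the system needs to forget its past. Our assumption limits the number of consequences of an action and allows them to occur arbitrarily late. Speculative decoding relies on a good draft model (Leviathan et al., 2023), and can be implemented with shared Gumbel noise (Daliri et al., 2024). Anari et al. (2024) sample arbitrary distributions in sublinearly many rounds, using conditional marginals in any order. A simulator supplies only the next-action distribution. To our knowledge, no earlier result obtains sublinear latency from an arbitrary constant bound on switch propagation alone.

Several ingredients have precedents. Updating coordinates at different times goes back to Chazan and Miranker (1969). Requiring stability under every override resembles coupling independence for spin systems, which Chen and Feng (2024) combine with a random partition into weakly interacting parts. Our lower bound hides information in layers, as in Karp et al. (1988). Its allocation of slack over logarithmically many scales resembles the accounting in list labeling (Itai et al., 1981).

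Section 2 states the model, and Section 3 describes the methods. Section 4 gives the upper bound, the lower bounds and the optimization result. Section 5 concludes, and Appendix A contains the proofs.

## 2 Problem Formulation

*Notation.* For a sequence $z$, write $z_{<e}=(z_1,\dots,z_{e-1})$. For random sequences $z$ and $z'$, let $D(z,z')=\mathbb E\,\#\{e:z_e\ne z'_e\}$. Total variation distance is denoted by $\mathrm{TV}$.

Fix a policy. The simulator has $m$ behavioral events, a finite action set $\mathcal A$, and independent random inputs $U_1,\dots,U_m$. The input $U_e$ contains the physical primitives first used at event $e$ and an independent behavioral seed. Let $\mathcal F_e=\sigma(U_1,\dots,U_e)$.

The physical model can be replayed with any action sequence $z\in\mathcal A^m$, with a fixed convention for infeasible actions. Replay produces a prompt at each event. The LLM's *reply* at event $e$ is denoted by $F_e(z)\in\mathcal A$, and it depends only on $z_{<e}$ and $U_1,\dots,U_e$. Under score access, for instance, the reply can maximize the temperature-scaled score plus a Gumbel variable stored in $U_e$. This gives the softmax behavioral law.

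The sequential trajectory $X$ is the unique solution of
$$X_e=F_e(X),\qquad e=1,\dots,m.$$
A *call* evaluates one reply. A *round* is a batch of calls chosen using only the results of earlier rounds. We count calls and rounds, and do not charge for physical replay. This is appropriate when LLM inference dominates the running time.

To describe how switches propagate, let $S\subseteq\{1,\dots,m\}$ be a set of *live* events. The remaining events are *overridden* by a sequence $y$. The resulting run $H^Sy$ is defined by
$$(H^Sy)_e=\begin{cases}F_e(H^Sy),&e\in S,\\ y_e,&e\notin S.\end{cases}$$
An overridden event still has a reply, but the reply is not executed. We call $y$ *adapted* if each $y_e$ is $\mathcal F_e$-measurable.

**Assumption 1 (bounded switch propagation).** There are constants $1\le K_0\le K$ with the following property. Let $S$ be deterministic, let $r\notin S$, and let $y,y'$ be adapted and agree outside $r$. With $I_e=\mathbf 1\{F_e(H^Sy)\ne F_e(H^Sy')\}$,
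$$\mathbb E\Big[\sum_{e=1}^m I_e\,\Big|\,\mathcal F_r\Big]\le K,\qquad \mathbb E\Big[\sum_{e\in S}I_e\,\Big|\,\mathcal F_r\Big]\le K_0 .$$

The first sum counts changed replies, and the second counts executed switches. One may always take $K_0=K$. The second constant only sharpens the bounds.

**Example 1.** Consider a lost-sales version of the retailer of Jin and Gao (2026). Product $i$ is available when its number $x_i$ of outstanding orders is below its base-stock level. Each sale creates one order. At the start of each event, every outstanding order is delivered independently with probability $\lambda$.

An LLM customer then buys an available product or cancels, by Gumbel sampling. The score of each option depends on the customer's profile but not on which other options are available. An imposed purchase of an unavailable product counts as a cancellation.

Suppose that a random customer ranks any given product above cancellation with probability at most $\beta$. Suppose also that every profile cancels with probability at least $p_0$ when all products are available. Then Assumption 1 holds with
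$$K=\max\{1,2\beta/\lambda\},\qquad K_0=\min\{K,2/p_0\},$$
as shown in Appendix A.1. The ratio $\beta/\lambda$ bounds the potential demand for one product during a mean lead time. It can stay bounded as the catalog grows, even though the number $1/\lambda$ of events in a lead time diverges.

## 3 Parallel Simulation

Both methods below maintain a guess $z$ of the whole action sequence and keep the inputs $U_e$ fixed. One round checks a guess, since $F(z)=z$ holds exactly when $z=X$.

### 3.1 Picard Iteration

Picard iteration performs $z\leftarrow F(z)$ in every round. It can fail on a very small congestion model, in which a customer is less likely to join when the previous two customers joined.

**Proposition 1.** Let $\mathcal A=\{0,1\}$, let each $U_e$ be uniform on $(0,1)$, and let
$$F_e(z)=\mathbf 1\{U_e>(z_{e-1}+z_{e-2})/2\},\qquad z_0=z_{-1}=0.$$
Assumption 1 holds with $K=K_0=12$. Started from the zero sequence, the $k$th Picard iterate has at least $\lfloor(m-2k)/3\rfloor$ wrong actions.

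### 3.2 Multirate Refresh

We divide the events at random into $N$ classes. Each class is refreshed half as often as the preceding one. Between two refreshes of a class, the faster classes have time to absorb its changes.

The class probabilities are defined by $\gamma_0=0$ and
$$k_j=\min\{K,K_0/\gamma_j\},\qquad \gamma_{j+1}=\min\Big\{1,\gamma_j+\frac1{8k_j}\Big\},\qquad \pi_{j+1}=\gamma_{j+1}-\gamma_j, \tag{1}$$
where $k_0=K$. Let $N$ be the first index with $\gamma_N=1$. When $K_0=K$, there are $\lceil 8K\rceil$ classes, and all but possibly the last are equally likely.

> **Algorithm 1: Multirate refresh**
>
> **Require:** Constants $K_0,K$, inputs $U_1,\dots,U_m$, and a deterministic initial guess $z$.
>
> 1. Draw independent labels $\ell_1,\dots,\ell_m$ with $\mathbb P(\ell_e=i)=\pi_i$, independently of the inputs.
> 2. For $n=1,\dots,2^N-1$:
>    - Let $2^{i-1}$ be the largest power of two that divides $n$.
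>    - Replay $z$. In one round, obtain $F_e(z)$ for all $e$ with $\ell_e=i$.
>    - Replace these entries of $z$ by their replies.
> 3. In one round, check whether $F(z)=z$. If so, return $z$. Otherwise, go to step 2.

We call one execution of step 2 a *sweep*. It visits the classes in the order $1,2,1,3,1,2,1,\dots$. The check makes any returned trajectory correct whether or not Assumption 1 holds. The assumption governs only the running time.

## 4 Analysis of Round Complexity

### 4.1 Latency of Multirate Refresh

Define
$$\Gamma=2\,(1+K/K_0)^{12K_0}\le 2e^{12K}.$$

**Theorem 1.** Under Assumption 1, a sweep and its check use at most $\Gamma$ rounds, each with at most $m$ calls. The guess $z^{(t)}$ after $t$ sweeps satisfies
$$\mathbb P\big(z^{(t)}\ne X\big)\le m\,4^{-t},\qquad \frac{D(z^{(t)},X)}{m}\le(1+K_0)\,4^{-t}. \tag{2}$$
Consequently, Algorithm 1 returns $X$ after at most $\Gamma(\log_4m+3)$ rounds in expectation.

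The second bound in (2) shows that any fixed expected fraction of wrong actions is reached in a number of rounds independent of the horizon. Neither bound involves the size of the action set or of the physical state. In Example 1 with $p_0$ fixed, $\Gamma$ is polynomial in $1+\beta/\lambda$ for any number of products.

The proof, in Appendix A.3, rests on causality. The reply at event $e$ may depend on the labels of all earlier events, but it cannot depend on $\ell_e$. Hence class $i$ receives exactly a fraction $\pi_i$ of the changed replies in expectation, even though the labels are reused in every round.

If the faster classes were solved exactly, they would act as live events. Assumption 1 and (1) would then make a refresh of class $i$ a contraction. The faster classes are in fact solved only approximately, and each refresh disturbs them again. We control these errors by comparing two weighted error sums, one that emphasizes the fast classes and one that discounts them.

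### 4.2 Lower Bounds

For the lower bounds, an algorithm may be randomized and may use unlimited computation. In each call it may choose the event, the action prefix and the physical inputs, and it receives the full action distribution. It makes at most $W$ calls per round.

The task is a one-dimensional optimization. The policy is $\theta\in[-1,1]$ and the loss is $\theta^2/2-\theta\chi$, where $\chi\in\{-1,0,1\}$ is determined by the last action. The prompts do not depend on $\theta$. Let $J$ be the expected loss. An algorithm *solves* a family of such simulators if, on each member, it returns $\theta$ with $|J'(\theta)|\le1/2$ with probability at least $2/3$.

**Theorem 2.** There are absolute constants $c_1>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $W\ge1$. In each case below, there is a family of simulators with $m$ events and $|\mathcal A|=O(Wm^3)$ that satisfies Assumption 1 with $K_0=K$.

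(a) If $260\le K\le16(\log_2m)^2$, solving the family takes at least $c_1\,2^{\sqrt K/9}\log m$ rounds in the worst case.

(b) If $K=65(\log_2m)^2$, solving the family takes at least $m/1000$ rounds in the worst case.

A single exact trajectory suffices to solve these families, so the bounds also apply to simulation. For $W$ between $m$ and a fixed power of $m$, the actions are strings of $O(\log m)$ bits. Theorems 1 and 2 then give the following worst-case latencies.

| Propagation bound | Sequential rounds |
|---|---|
| fixed $K\ge260$ | $\Theta(\log m)$ |
| $K=o(\log m)$ | at most $m^{o(1)}$ |
| $K\ge65(\log_2m)^2$ | $\Theta(m)$ |

The construction, in Appendix A.4, is a clock that advances only when a secret action for its current level or a higher one is played. Each round reveals at most one new secret. Random setbacks at many scales make nearby clocks merge quickly without stopping their progress.

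Assumption 1 ranges over all sets of live events. Neither extreme choice is sufficient on its own.

**Proposition 2.** There are families with $|\mathcal A|=O(Wm^3)$ that have the following properties.

(a) The bounds of Assumption 1 hold with $K=K_0=1$ whenever every event after $r$ is overridden, but solving the family takes $\Omega(m)$ rounds.

(b) The bounds hold with $K=K_0=4$ whenever every event after $r$ is live, but solving the family takes $\Omega(m/\log^2m)$ rounds.

### 4.3 Projected Stochastic Approximation

Now let $\theta$ range over a closed convex set $\Theta\subseteq\mathbb R^d$. Write $p_e^\theta$ for the action distribution at event $e$, given the earlier actions and the physical inputs. Write $L^\theta(z)$ for the replayed loss and $J(\theta)$ for the expected loss.

Suppose that $J\ge J_{\inf}$ on $\Theta$ and that $\nabla J$ is $L_J$-Lipschitz on the $c_0$-neighborhood of $\Theta$. For $\theta^\pm=\theta\pm ce_j$, where $e_j$ is a coordinate vector and $0<c\le c_0$, suppose that
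$$\mathrm{TV}(p_e^+,p_e^-)\le M_ec,\qquad |L^+(z)-L^-(z)|\le L_fc,\qquad |L^+(z)-L^+(z')|\le B. \tag{3}$$
These are versions of the stability and loss conditions of Jin and Gao (2026), imposed here on all action sequences. Take each $M_e>0$, and put $M=\sum_eM_e$ and $C=(L_f+MB)/2$.

We use a variant of their first-switch estimator that consists of ordinary runs, in the style of measure-valued differentiation (Heidergott and Vázquez-Abad, 2008).

1. Draw an event $\rho$ with probabilities $M_e/M$, and simulate a trajectory $X$ under $\theta^-$.
2. At the prefix $X_{<\rho}$, compute $\delta=\mathrm{TV}(p_\rho^+,p_\rho^-)$.
3. Draw $a^\pm$ from $(p_\rho^\pm-\min\{p_\rho^+,p_\rho^-\})/\delta$. Continue both prefixes $(X_{<\rho},a^\pm)$ under $\theta^+$ to obtain $X^\pm$.

The contribution of this replication is
$$G_j=\frac{1}{2c}\Big[L^+(X)-L^-(X)+\frac{M\delta}{M_\rho}\big(L^+(X^+)-L^+(X^-)\big)\Big], \tag{4}$$
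where the last term is omitted if $\delta=0$. All three runs use Algorithm 1.

Average $n$ replications per coordinate to form $\widehat g_k$, and update $\theta_{k+1}=\Pi_\Theta(\theta_k-\eta\widehat g_k)$ with a fixed $0<\eta\le1/(2L_J)$. Stationarity is measured by $\mathcal G_\eta(\theta)=[\theta-\Pi_\Theta(\theta-\eta\nabla J(\theta))]/\eta$.

**Corollary 1.** Suppose that score access is available, that the conditions above hold, and that Assumption 1 holds uniformly over the perturbed policies. For small $\epsilon$, some $T=O(\epsilon^{-1})$ and $n=O(dC^2\epsilon^{-1})$ give
$$\min_{k<T}\mathbb E\|\mathcal G_\eta(\theta_k)\|^2\le\epsilon.$$
The method uses $O(d^2C^2\epsilon^{-2})$ replications, each with $O(\Gamma m\log m)$ expected calls. Its expected number of rounds is
$$O\big(\Gamma\,\epsilon^{-1}\log(mdn)\big).$$

Event-by-event simulation takes order $m\epsilon^{-1}$ rounds for the same number of updates. For fixed $K$, the saving costs a factor $O(\log m)$ in total calls.

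## 5 Conclusion

The horizon need not determine the latency of an LLM-embedded simulator. If each action has a bounded expected number of consequences under all override patterns, random refresh rates recover the exact trajectory in logarithmically many rounds. For large action sets and large fixed $K$, this order is optimal.

The results are theoretical, and the constants have not been optimized. We have not determined where between $2^{\Omega(\sqrt K)}$ and $2^{O(K)}$ the optimal dependence on $K$ lies. We also do not know whether a constant bound on $K_0$ alone gives sublinear latency, or whether Theorem 2 extends to action sets of constant size.

## Appendix A: Supporting Results and Proofs

### A.1 Verification of Example 1

At event $e$, generate deliveries with independent coins indexed by $(e,i,k)$, using those with $k\le x_i$. By the triangle inequality, it suffices to prove half of the stated bounds when one of $y_r,y'_r$ is a cancellation. After event $r$, the two states are then equal or differ by one order of one product $i$.

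This property persists.

- A delivery step removes the extra order with probability $\lambda$ and otherwise preserves it.
- A common action preserves or removes it.
- The replies differ only if $i$ is available in exactly one run and is chosen there. If the event is live, the other run makes its next choice. The extra order then moves to that product, or disappears if the choice is cancellation.

The extra order survives at most $1/\lambda$ events in expectation. At each of them, the replies differ with conditional probability at most $\beta$. This gives the bound $\beta/\lambda$.

Given the profile and the fact that $i$ ranks first, Gumbel sampling makes the next choice a softmax choice among the other available options. It is a cancellation with probability at least $p_0$. The extra order disappears at most once, so the expected number of executed switches is at most $1/p_0$. ∎

### A.2 Proof of Proposition 1

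Let $d_e\in\{-1,0,1\}$ be the difference between the actions of the two runs, and let $v_e=d_{e-1}+d_{e-2}$. The replies at $e$ differ with conditional probability $|v_e|/2$. When they differ, their difference has the opposite sign to $v_e$. An overridden event after $r$ has $d_e=0$.

Consider $e>r$. If $|v_e|=2$, then $|v_{e+1}|\le1$. If $|v_e|\le1$, then $d_e=d_{e+1}=0$ with conditional probability at least $1/4$, after which the runs agree forever. Thus each group of three events ends the disagreement with probability at least $1/4$. This gives $K=12$.

By induction, the $k$th Picard iterate equals $k\bmod2$ at every $e>2k$. The true trajectory never contains three equal consecutive actions, which gives the error count. ∎

### A.3 Proof of Theorem 1

**The schedule.** The sequence $k_j$ is nonincreasing, and $1/k_j=\max\{1/K,\gamma_j/K_0\}$. Since $K_0\ge1$, definition (1) gives
$$\pi_jk_j\le\pi_jk_{j-1}\le\tfrac18,\qquad k_{j-1}\le\tfrac98k_j. \tag{5}$$
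A maximum is at least the average of its two terms. Hence, for $j+1<N$,
$$\gamma_{j+1}+\frac{K_0}K\ge\Big(\gamma_j+\frac{K_0}K\Big)\Big(1+\frac1{16K_0}\Big).$$
Since $\gamma_{N-1}<1$ and $\ln(1+1/(16K_0))\ge1/(17K_0)$, we obtain $N-1\le17K_0\ln(1+K/K_0)$. Therefore $2^N\le\Gamma$.

**Operators.** Let $H_j=H^{S_j}$, where $S_j=\{e:\ell_e\le j\}$. Then $H_0z=z$ and $H_Nz=X$. The sequence $H_jz$ depends on $z$ only through the classes above $j$, and
$$H_{j-1}H_jz=H_jz. \tag{6}$$
Let $R_i$ be one refresh of class $i$. Define $P_0$ as the identity and $P_i=P_{i-1}R_iP_{i-1}$. A sweep is $P_N$.

Call a random sequence $z$ *causal* if each $z_e$ is a function of $U_1,\dots,U_e$ and $\ell_1,\dots,\ell_e$. The initial guess is causal, and $H_j$ and $R_i$ preserve causality. Let $D_i(z,z')$ be the expected number of disagreements in class $i$.

**Lemma A.1.** For causal $z,z'$, $1\le i\le N$ and $0\le j\le N$,
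$$D_i\big(F(z),F(z')\big)=\pi_i\,D\big(F(z),F(z')\big), \tag{7}$$
$$D\big(F(H_jz),F(H_jz')\big)\le k_j\sum_{i>j}D_i(z,z'), \tag{8}$$
$$\sum_{i\le j}D_i(H_jz,H_jz')\le K_0\sum_{i>j}D_i(z,z'). \tag{9}$$

*Proof.* The event $\{F_e(z)\ne F_e(z')\}$ is determined by $U_1,\dots,U_e$ and $\ell_1,\dots,\ell_{e-1}$. It is therefore independent of $\ell_e$, which proves (7).

Next, condition on all the labels. The set $S_j$ becomes deterministic, and $z,z'$ become adapted. Change the overridden entries from $z$ to $z'$ one at a time. Every intermediate sequence is adapted. The change at $r$ has no effect unless $z_r\ne z'_r$, and this event belongs to $\mathcal F_r$.

Apply Assumption 1 to each change, sum, and average over the labels. This gives (9), and it gives (8) with $K$ in place of $k_j$. On live events, actions equal replies. By (7), the left side of (9) is thus $\gamma_j$ times the left side of (8). Hence (8) also holds with $K_0/\gamma_j$. ∎

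**Errors by class.** We measure each class against the run in which it and all faster classes are live:
$$u_j(z)=D_j(z,H_jz).$$
Define the two weighted sums
$$\Phi_i(z)=\sum_{j=1}^i(9/8)^{i-j}u_j(z),\qquad \Psi_i(z)=\sum_{j=1}^i(1/2)^{i-j}u_j(z).$$
Clearly $\Psi_i\le\sum_{j\le i}u_j\le\Phi_i$.

**Lemma A.2.** Let $z$ be causal and $z'=R_iz$. Then:

(a) $u_j(z')=u_j(z)$ for $j>i$;

(b) $u_i(z')\le\Phi_i(z)/8$;

(c) $u_j(z')\le u_j(z)+\big(u_i(z)+u_i(z')\big)/8$ for $j<i$.

*Proof.* Part (a) holds because $u_j(z)$ involves only the entries of $z$ in classes $j$ and above.

For (b), note that $H_iz'=H_iz$.On class $i$ we have $z'=F(z)$ and $H_iz=F(H_iz)$. By (7) and the triangle inequality,
$$u_i(z')=\pi_iD\big(F(z),F(H_iz)\big)\le\pi_i\sum_{j=1}^iD\big(F(H_{j-1}z),F(H_jz)\big).$$
Among the classes above $j-1$, the sequences $z$ and $H_jz$ differ only in class $j$. By (6) and (8), the $j$th summand is therefore at most $k_{j-1}u_j(z)$. Finally, (5) gives $\pi_ik_{j-1}\le\frac18(9/8)^{i-j}$.

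For (c), the sequences $z$ and $z'$ differ only in class $i$. By (7) and (8),
$$u_j(z')\le u_j(z)+D_j(H_jz,H_jz')\le u_j(z)+\pi_jk_j\,D_i(z,z').$$
Since $H_iz'=H_iz$, we have $D_i(z,z')\le u_i(z)+u_i(z')$. Now apply (5). ∎

**Lemma A.3.** For every causal $z$ and $0\le i\le N$,
$$\Phi_i(P_iz)\le\Psi_i(z)/4.$$

*Proof.* Both sides vanish for $i=0$. For the induction step, put
$$z^1=P_{i-1}z,\qquad z^2=R_iz^1,\qquad z^3=P_{i-1}z^2.$$
By Lemma A.2(a), we may write $u=u_i(z)=u_i(z^1)$ and $u'=u_i(z^2)=u_i(z^3)$. Let $a=\Phi_{i-1}(z^1)$. The induction hypothesis gives $a\le\Psi_{i-1}(z)/4$.

The weights in $\Psi_{i-1}$ sum to less than two. Parts (b) and (c) of Lemma A.2 therefore give
$$u'\le\frac u8+\frac{9a}{64},\qquad \Psi_{i-1}(z^2)\le a+\frac{u+u'}4.$$
Applying the induction hypothesis to $z^2$,
$$\Phi_i(z^3)=u'+\frac98\Phi_{i-1}(z^3)\le u'+\frac9{32}\Big(a+\frac{u+u'}4\Big)\le\frac{209}{1024}\,u+\frac{3537}{8192}\,a.$$
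The right side is at most $u/4+a/2\le u/4+\Psi_{i-1}(z)/8=\Psi_i(z)/4$. ∎

**Completion of the proof.** Initially $\Psi_N\le m$. Iterating Lemma A.3 and using $\Psi_N\le\Phi_N$ gives
$$\sum_{j=1}^Nu_j(z^{(t)})\le m4^{-t}.$$

Suppose that a realization of $z$ agrees with $H_jz$ on class $j$ for every $j$. Then (6) gives $H_jz=H_{j-1}z$ for every $j$, and hence $z=X$. A union bound proves the first inequality in (2).

By (6) and (9), $D(H_{j-1}z,H_jz)\le(1+K_0)u_j(z)$. Summing over $j$ proves the second inequality.

Finally, the expected number of sweeps is at most $\sum_{t\ge0}\min\{1,m4^{-t}\}\le\log_4m+3$. ∎

### A.4 Proof of Theorem 2

**Setbacks.** Fix an integer $s\ge1$, and let
$$Z=2^s,\qquad h=32(s+1)^2.$$
A *clock* has a level $Y\in\{0,\dots,Z\}$. A *setback* is the following random map. For each $i=1,\dots,s+1$, choose scale $i$ with probability $2^{-i}/(4(s+1))$. Then draw $\phi$ uniformly from $\{0,\dots,2^i-1\}$ and apply
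$$Y\mapsto\max\{0,Y-w\},\qquad w=(Y-\phi)\bmod2^i.$$
With the remaining probability, take $w=0$.

At scale $i$, the variable $w$ is uniform on $\{0,\dots,2^i-1\}$ for every $Y$. Hence the variables $w$ in successive independent setbacks are independent and identically distributed, with
$$\mathbb Ew\le1/8,\qquad \mathbb Ew^2\le2Z\,\mathbb Ew\le Z/4. \tag{10}$$

Define the concave nondecreasing function
$$V(x)=32(s+1)\sum_{i=1}^{s+1}\min\{x,2^{i-1}\}.$$
It satisfies $V(0)=0$ and $V(x+1)\le V(x)+h$.

**Lemma A.4.** If a common setback takes two clocks from distance $x\ge1$ to distance $x'$, then $\mathbb EV(x')\le V(x)-1$.

*Proof.* Truncation at zero only reduces the distance, so we may ignore it. At each scale, the map preserves order and lowers both clocks by the same expected amount. The expected distance is thus unchanged. By Jensen's inequality, no term of $V$ increases in expectation.

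Choose $i$ with $2^{i-2}<x\le2^{i-1}$. At this scale, the new distance is $2^i$ with probability $x/2^i$ and is zero otherwise. The $i$th term of the sum then falls in expectation by $x/2>2^{i-3}$. The resulting decrease of $V$ is at least
$$32(s+1)\cdot\frac{2^{-i}}{4(s+1)}\cdot2^{i-3}=1.\qquad∎$$

**The simulators.** Let $g=4(h+1)$. There are $q$ consecutive stages, and stage $j$ has $n_j=400Zg^{q-j}$ events. One final event follows. The total is at most $500Zg^{q-1}$, and we pad to length $m$ with irrelevant initial events.

The action set consists of a null action, two signs, and $10Wm^3$ other symbols. An instance is specified by a sign $b\in\{-1,1\}$ and by secret symbols $\sigma_{j,t}$, for $1\le j\le q$ and $0\le t\le Z$. These are known only to the LLM. Its prompt is the complete record of actions and physical inputs, from which it computes the following process.

The clock starts each stage at level zero. Let $C_j$ be the number of events in stage $j$ at which $\sigma_{j,Z}$ is played. At an event $e$ of stage $j$, the input $U_e$ consists of a setback and an independent uniform variable $\omega_e\in[0,1)$.

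1. The setback is applied, giving a level $Y$.
2. The event is *open* if $j=1$ or $\omega_e<2C_{j-1}/n_{j-1}$. The reply is $\sigma_{j,Y}$ if the event is open, and null otherwise.
3. If the executed action belongs to $\{\sigma_{j,Y},\dots,\sigma_{j,Z}\}$, the clock advances to $\min\{Y+1,Z\}$.

The final reply is $b$ if $C_q\ge1$, and null otherwise. Let $\chi$ be the final action if it is a sign, and zero otherwise.

**Assumption 1 holds.** Consider the two runs in Assumption 1, and condition on $\mathcal F_r$. We may suppose that $r$ lies in a stage. Call an event *disturbed* if it is $r$ or is open in exactly one run. Its action step increases the distance between the clocks by at most one.

At an undisturbed event, either both runs execute their own open replies or both execute the same action. In the first case, both clocks advance. In the second, an action that advances the higher clock also advances the lower one. The distance does not increase in either case.

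Let $\xi_j$ be the expected number of disturbed events in stage $j$. Each setback is independent of the preceding history, because overrides are adapted. Summing the changes in $V$ and using Lemma A.4, the expected number of events in stage $j$ that begin with unequal clocks is at most $h\xi_j$. Replies and actions differ only at these events and at disturbed events. Their expected number is at most $(h+1)\xi_j$.

In particular, $\mathbb E|C_j-C'_j|\le(h+1)\xi_j$. From the stage containing $r$ onward, it follows that
$$\xi_{j+1}\le\frac{2n_{j+1}}{n_j}(h+1)\xi_j=\frac{\xi_j}2.$$
That stage has $\xi_j=1$, and earlier stages have no disturbed events. Including the final event, the expected number of changed replies is at most
$$2(h+1)+1\le65(s+1)^2. \tag{11}$$

**The optimum reveals $b$.** Consider the true trajectory in a fully open stage of length $n$. Every event either raises the clock by one or plays the top secret. The number of raises is at most $Z+\sum w$, where the sum is over the stage. By (10) and Chebyshev's inequality,
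$$\mathbb P\Big(\sum w>n/4\Big)\le16Z/n.$$
Outside this event, the top secret is played at least $n-Z-n/4\ge n/2$ times, so the next stage is fully open.

Since $\sum_j16Z/n_j\le0.05$, the final action equals $b$ with some probability $p\ge0.95$ and is null otherwise. Thus $J'(\theta)=\theta-pb$. Every $\theta$ with $|J'(\theta)|\le1/2$ has sign $b$.

**Each round reveals one secret.** Draw $b$ and all secrets independently and uniformly. List the secrets in lexicographic order as $\sigma_1,\dots,\sigma_\Lambda$, where $\Lambda=q(Z+1)\le m$.

Suppose that the action prefix of a call contains none of $\sigma_k,\dots,\sigma_\Lambda$, and write $\sigma_k=\sigma_{j,t}$. Then the clock evolution is determined by $\sigma_1,\dots,\sigma_{k-1}$. Whatever the physical inputs, the clock in stage $j$ never exceeds $t$. All later stages are closed, and the final reply is null. The reply can therefore be computed from $\sigma_1,\dots,\sigma_k$ alone. It is deterministic given the prompt, so the action distribution carries no further information.

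Define an ideal interaction by answering every call in round $k$ with this computation. Its calls in round $k$ are independent of $\sigma_k,\dots,\sigma_\Lambda$ and contain at most $Wm$ symbols. They contain one of these secrets with probability at most $Wm\Lambda/(10Wm^3)$.

Over $\Lambda$ rounds, the real and ideal interactions therefore differ with probability at most $\Lambda^2/(10m^2)\le1/10$. The ideal interaction is independent of $b$. An algorithm with at most $\Lambda$ rounds thus has average success probability at most $0.6$, and it fails the $2/3$ requirement on some instance.

**Parameters.** For (a), take $s=\lfloor\sqrt{K/65}\rfloor-1\ge1$. Then (11) is at most $K$, and
$$2^{\sqrt{K/65}}/4\le Z\le\sqrt m,\qquad g\le2K+4.$$
Take $q=1+\lfloor\log_g(m/(500Z))\rfloor$. For large $m$, this gives
$$\Lambda=\Omega\big(2^{\sqrt{K/65}}\log m/\log K\big)=\Omega\big(2^{\sqrt K/9}\log m\big).$$

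For (b), take $q=1$, and let $Z$ be the largest power of two not exceeding $m/500$. Then $s+1\le\log_2m$ and $\Lambda>m/1000$. ∎

### A.5 Proof of Proposition 2

We use the action set and the ideal-interaction argument of Appendix A.4.

(a) Let the first reply be a secret $\sigma_1$. For $1<e<m$, let the reply be $\sigma_e$ if the previous action is $\sigma_{e-1}$, and null otherwise. The last reply is $b$ if the previous action is $\sigma_{m-1}$, and null otherwise. When all later actions are overridden, one change affects at most one reply. Each round reveals at most one new secret, so $\Omega(m)$ rounds are needed.

(b) Use one stage of $400Z$ events, with $Z$ as in Theorem 2(b) and a setback at each event. Add a flag that is raised at events $1,h+1,2h+1,\dots$ of the stage.

- While the flag is down, the reply is null and the clock advances whatever the action.
- While the flag is up, the reply is $\sigma_Y$. An action in $\{\sigma_Y,\dots,\sigma_Z\}$ advances the clock and lowers the flag. Other actions do neither.

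The final reply is $b$ if the clock has ever reached $Z$, and null otherwise. By the Chebyshev bound above, it is $b$ on the true trajectory with probability at least $0.95$.

Suppose that action $r$ is changed and all later events are live. The clocks differ by at most one after event $r$. Both advance at every later event, and the flags agree once event $r+1$ is complete.

By Lemma A.4, the events that begin with unequal clocks form an interval of expected length at most $h$. In expectation, it contains at most two events at which the flag is raised. Replies can differ only at these events, at $r+1$, and at the final event. This gives $K=4$.

A prefix containing none of $\sigma_t,\dots,\sigma_Z$ keeps the clock below $t+h$. Indeed, lowering the flag leaves the level at most $t$, and at most $h-1$ further advances precede the next raising. Each round therefore reveals at most $h$ new secrets. The ideal-interaction argument gives a lower bound of $\lfloor Z/h\rfloor=\Omega(m/\log^2m)$ rounds. ∎

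### A.6 Proof of Corollary 1

Let $v_e$ be the expectation of $L^+$ when the first $e$ actions follow the kernels $p^-$ and the remaining actions follow $p^+$. The difference between the two residual distributions at event $e$ is $(p_e^+-p_e^-)/\delta$. Hence
$$\mathbb E\big[\delta\big(L^+(X^+)-L^+(X^-)\big)\mid\rho=e\big]=v_{e-1}-v_e.$$
Averaging over $\rho$ in (4) gives a telescoping sum. Since $v_0=J(\theta^+)$ and $v_m=\mathbb EL^+(X)$,
$$\mathbb EG_j=\frac{J(\theta^+)-J(\theta^-)}{2c}.$$
This differs from $\partial_jJ(\theta)$ by at most $L_Jc/2$. Moreover, (3) gives $|G_j|\le C$.

We use the following bound from Jin and Gao (2026, Appendix A.9). If $\eta\le1/(2L_J)$, and the gradient estimates have conditional squared bias at most $b_0$ and conditional total variance at most $b_1$, then
$$\min_{k<T}\mathbb E\|\mathcal G_\eta(\theta_k)\|^2\le\frac{8\,(J(\theta_0)-J_{\inf})}{\eta T}+6b_0+6b_1.$$
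Here $b_0=dL_J^2c^2/4$ and $b_1=dC^2/n$. Taking $c$ of order $\sqrt{\epsilon/d}$ gives the stated values of $T$ and $n$.

It remains to count rounds. Condition on $\rho$ and on the independent auxiliary randomness used to draw $a^\pm$. The prefixes $(X_{<\rho},a^\pm)$ are then adapted. A continuation is the trajectory of the simulator whose first $\rho$ replies are replaced by such a prefix. These replies act as overrides, so Assumption 1 holds for the continuation with the same constants.

Each update performs $dn$ runs in parallel, one round of score evaluations, and at most $2dn$ continuations in parallel. By (2) and a union bound, each group of runs finishes within $\log_4(2dnm)+3$ sweeps in expectation. Multiplying by $\Gamma T$ gives the round bound, and Theorem 1 gives the bound on calls. ∎
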